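# SHARP CONJUGATE PARAMETER BOUNDS FOR THE DOUBLE INERTIAL SELF-ADAPTIVE SUBGRADIENT EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

We determine how large the conjugate parameters may be in the double inertial subgradient extragradient method of Zhang, Yu and Yao. The operator is quasi-monotone and $L$-Lipschitz, and there is a Minty solution. On the feasible set, the norm of the operator is weakly sequentially lower semicontinuous and at most countably many zeros are not Minty solutions. Let $\mu$ be the constant of the step size rule, $\lambda$ the limiting step size and $\beta$ the upper limit of the moduli of the conjugate parameters. In an explicit inertial range, larger than the original one, the unchanged method converges weakly when $\beta$ is below a bound of order $1/(1+\lambda L)$, with no summability condition. A strongly monotone problem in $\mathbb R^3$ shows that this order cannot be improved. We then replace the stored direction by the step actually taken, which changes nothing for unconstrained problems. The new method converges under a condition that does not involve $L$, and can fail outside the closure of this parameter region when conjugate parameters of both signs are allowed. In the original inertial range the condition is exactly $\mu+\beta<1$. Under an error bound both methods converge linearly.

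**Keywords:** variational inequality, subgradient extragradient method, double inertial steps, conjugate gradient direction, sharp threshold

**MSC2020:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $F:H\to H$. The variational inequality problem asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.$$
We write $S$ for its solution set and
$$S_D=\{x^*\in C:\langle F(x),x-x^*\rangle\ge0,\ \forall x\in C\}$$
for the set of Minty solutions.

Korpelevich's extragradient method [7] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [3] showed that a half-space suffices for the second projection:
$$\begin{cases}y_n=P_C(x_n-\lambda F(x_n)),\\ T_n=\{v\in H:\langle x_n-\lambda F(x_n)-y_n,v-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)).\end{cases}$$
Yao, Iyiola and Shehu [13] added two inertial steps and a relaxation. Liu and Yang [9] treated quasi-monotone operators with self-adaptive step sizes, allowing finitely many zeros of $F$ in $C\setminus S_D$.

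A separate line of work replaces $-F$ by a conjugate gradient direction. Iiduka and Yamada [6] did so for convex minimization over a fixed point set, with conjugate parameters tending to zero. Arzuka, Chaipunya and Kumam [1] used such a direction in the extragradient method for monotone problems. Zhang, Yu and Yao [14] combined these devices, with the direction
$$d_{n+1}=-F(w_n)+\beta_nd_n,\qquad \beta_n=\frac{\Gamma_n}{\max\{\|d_n\|,\psi\}},\tag{1}$$
where $w_n$ is an inertial point, $\psi>0$ and $\Gamma_n\in[0,1]$. Their Theorem 4.1 asserts weak convergence to a point of $S_D$ under (A1)–(A4) below, provided that $F$ has no zero in $C$, that $\Gamma_n\to0$, and that the inertial parameters $\theta,p$ and the relaxation $\tau$ satisfy
$$0\le p\le1,\qquad 0<\tau<\frac1{1+\delta},\qquad 0\le\theta<1-\sqrt{2/\delta}\quad\text{for some }\delta>2.\tag{2}$$
Bounds of the same form appear in the recent method of Singh and Chandok [11]. The proof of [14, Lemma 4.2] treats $\lambda_n\Gamma_n$ as a summable error. As written, it therefore covers only the case $\sum\Gamma_n<\infty$.

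This paper finds the true limits on $\beta_n$. We keep (A1)–(A4), allow countably many zeros in $C\setminus S_D$, and prove the following.

1. The unchanged method converges whenever $\Gamma_n\to0$, however slowly. It also converges for non-vanishing $\beta_n$ below a bound of order $1/(1+\lambda L)$. Both statements hold in an inertial range that strictly contains (2) (Theorem 4.1 and Corollary 4.1).
2. Under constraints this order is optimal. For every sequence with $\inf\Gamma_n>0$, the unchanged method cycles on some strongly monotone problem (Example 5.1).
3. If the method stores the step actually taken in place of $d_n$, the dependence on $L$ disappears. We find the convergence region in all five parameters $\mu,\beta,\theta,p,\tau$ up to its boundary, for conjugate parameters of either sign. Within (2) it is exactly $\mu+\beta<1$ (Theorem 4.1 and Example 5.2).
4. In both cases the residuals are square summable, and an error bound gives linear convergence (Theorems 4.1 and 4.2).

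The main point is that the conjugate term is not an additive error. It lengthens the predictor step, and what remains of it is controlled by earlier residuals. The idea of a relative error comes from Solodov and Svaiter [12]. Estimating sums over whole trajectories, and testing sharpness on oscillating ones, follows the control-theoretic view of [8]. The closest analysis of the inertial part known to us is that of Cortild and Peypouquet [4]; see Remark 3.1.

## 2. Preliminaries

**Definition 2.1.** The operator $F$ is

(i) *quasi-monotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in H$;

(ii) *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in H$;

(iii) *strongly pseudo-monotone* if, for some $\varrho>0$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\varrho\|y-x\|^2$ for all $x,y\in H$.

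A monotone operator multiplied by a positive function is pseudo-monotone, hence quasi-monotone. The set $S_D$ is closed and convex, and $S_D\subset S$ when $F$ is continuous. For $y\in C$ let $N_C(y)$ be the normal cone, and put
$$\operatorname{res}(y)=\operatorname{dist}\big(0,F(y)+N_C(y)\big).$$

**Lemma 2.1** ([2]). *For $x\in H$ we have $x-P_Cx\in N_C(P_Cx)$. If $T=\{v:\langle\eta,v-y\rangle\le0\}$, then $P_Tx=x-t\eta$ for some $t\ge0$ with $t\langle\eta,P_Tx-y\rangle=0$.*

**Lemma 2.2** ([2]). *If $\phi_n,\delta_n\ge0$, $\phi_{n+1}\le\phi_n+\delta_n$ and $\sum\delta_n<\infty$, then $\{\phi_n\}$ converges.*

Given integers $j\le N$ and a sequence $\{f_n\}$, we write
$$[f_n]=\Big(\sum_{n=j}^N\|f_n\|^2\Big)^{1/2}.$$

**Lemma 2.3.** *If $0\le\gamma<1$ and $\|f_n\|\le\gamma\|f_{n-1}\|+\|g_n\|$ for $j\le n\le N$, then $(1-\gamma)[f_n]\le[g_n]+\|f_{j-1}\|$.*

*Proof.* Minkowski's inequality gives $[f_n]\le\gamma[f_{n-1}]+[g_n]$, and $[f_{n-1}]\le[f_n]+\|f_{j-1}\|$. □

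The next lemma combines Opial's argument [10] with the classical connectedness argument for cluster sets.

**Lemma 2.4.** *Let $\{u_n\}$ be bounded with $u_{n+1}-u_n\to0$. Suppose that $\lim\|u_n-x\|$ exists for every $x$ in a set $D$, and that at most countably many weak cluster points of $\{u_n\}$ lie outside $D$. Then $\{u_n\}$ converges weakly.*

*Proof.* Let $W$ be the set of weak cluster points. If $z,z'\in W\cap D$, then $\langle u_n,z-z'\rangle$ converges, so $z=z'$. Hence $W$ is at most countable.

Suppose that $z\ne z'$ belong to $W$. The real sequence $\langle u_n,z-z'\rangle$ has two cluster values and its increments tend to zero. Its cluster values therefore fill an interval of positive length. Each of them equals $\langle z'',z-z'\rangle$ for some $z''\in W$, which contradicts countability. □

## 3. Proposed Algorithm

**Assumption 3.1.**

(A1) $C\subset H$ is nonempty, closed and convex.

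(A2) $F$ is quasi-monotone on $H$.

(A3) $F$ is $L$-Lipschitz on $H$, and $\|F(z)\|\le\liminf\|F(x_n)\|$ whenever $x_n\in C$ and $x_n\rightharpoonup z$.

(A4) $S_D\ne\emptyset$.

(A5) The set $\{z\in C:F(z)=0\}\setminus S_D$ is at most countable.

**Algorithm 3.1.** Take $\mu\in(0,1)$, $\lambda_1>0$, $\theta,p\ge0$ and $\tau>0$ such that
$$\epsilon:=(1-\tau)\theta+\tau p\in[0,1).$$
Take $\xi_n\ge0$ with $\sum\xi_n<\infty$ and $u_0,u_1,d_1\in H$, and put $m_1=d_1$. For $n\ge1$, choose a real number $\beta_n$ and compute
$$\begin{cases}z_n=u_n+\theta(u_n-u_{n-1}),\qquad w_n=u_n+p(u_n-u_{n-1}),\\ d_{n+1}=-F(w_n)+\beta_nm_n,\\ y_n=P_C(w_n+\lambda_nd_{n+1}),\\ T_n=\{v\in H:\langle w_n+\lambda_nd_{n+1}-y_n,v-y_n\rangle\le0\},\\ s_n=P_{T_n}(w_n-\lambda_nF(y_n)),\\ u_{n+1}=(1-\tau)z_n+\tau s_n.\end{cases}$$
Set
$$\lambda_{n+1}=\min\Big\{\frac{\mu(\|w_n-y_n\|^2+\|s_n-y_n\|^2)}{2\langle F(w_n)-F(y_n),s_n-y_n\rangle},\ \lambda_n+\xi_n\Big\}\tag{3}$$
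if the denominator is positive, and $\lambda_{n+1}=\lambda_n+\xi_n$ otherwise. Update the stored direction by one of the following rules, fixed for the whole run.

* **Version I** (with $\beta_n\ge0$): $m_{n+1}=d_{n+1}$.
* **Version II**: $m_{n+1}=(y_n-w_n)/\lambda_n$.

The numbers $\beta_n$ may depend on the run in any way. For example, they may come from a truncated Fletcher–Reeves or Polak–Ribière formula. The choice in (1) reads
$$\beta_n=\Gamma_n/\max\{\|m_n\|,\psi\},\qquad \Gamma_n\in[0,1].\tag{4}$$
Version I with (4) and the initial direction $d_1=-F(u_0)$ is the iteration of [14]. The two versions have the same cost, and they coincide if $C=H$ or $\beta_n\equiv0$.

The inertial parameters enter the analysis through
$$\Lambda_1=\frac{\tau(1+2p)}{1+\epsilon},\qquad\Lambda_2=\frac{\tau\big(1+\epsilon-2p(1-\epsilon)\big)}{(1-\epsilon)^2},\qquad\Lambda=\max\{\Lambda_1,\Lambda_2\}.$$
For $t\ge0$ put
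$$\kappa(t)=\frac{t+\sqrt{t^2+\mu(2-\mu)}}{2-\mu}.$$
This is the unique positive solution of
$$\frac\mu2\Big(1+\frac1{\kappa^2}\Big)+\frac t\kappa=1.\tag{5}$$
In particular, $\kappa(t)<1$ if and only if $\mu+t<1$. Our parameter condition is
$$\mathcal P(t):\qquad\mu+t<1\quad\text{and}\quad\Lambda\,(1+\kappa(t))<2 .$$
If $\Lambda\le1$, it reduces to $\mu+t<1$.

**Remark 3.1.** Condition (2) implies $\epsilon<1$ and $\Lambda<1$. Indeed, $\Lambda_1\le3\tau<1$. Moreover $1-\epsilon\ge(1-\tau)(1-\theta)>0$, so
$$(1-\epsilon)^2>2(1-\tau)^2/\delta>2\tau(1-\tau)>4\tau^2.$$
Hence $1+\epsilon<2(1-\tau)$, and $\Lambda_2\le\tau(1+\epsilon)/(1-\epsilon)^2<1$.

Condition $\mathcal P(t)$ also admits arbitrarily large $p$ (take $\theta=0$ and $\tau<1/(1+p)$) and values $\tau>1$ (take $\theta=p=0$). For $\tau<1$, in the three cases $\theta=p$, $p=0$ and $\theta=0$, the inequality $\Lambda<1$ is the condition obtained in [4] for inertial Krasnoselskii–Mann iterations.

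## 4. Convergence Analysis

Throughout this section (A1) and (A4) hold and $F$ is $L$-Lipschitz. We write
$$a_n=w_n-y_n,\quad b_n=s_n-y_n,\quad r_n=a_n-b_n,\quad v_n=u_n-u_{n-1},\quad \eta_n=a_n+\lambda_nd_{n+1}.$$
The update of $u_n$ then takes the form
$$v_{n+1}=\epsilon v_n-\tau r_n.\tag{6}$$

**Lemma 4.1** (cf. [9]). *The step sizes converge to some $\lambda\in[\min\{\lambda_1,\mu/L\},\bar\lambda]$, where $\bar\lambda=\lambda_1+\sum\xi_n$. Moreover,*
$$\lambda_n\langle F(w_n)-F(y_n),b_n\rangle\le\frac{\mu\lambda_n}{2\lambda_{n+1}}\big(\|a_n\|^2+\|b_n\|^2\big).\tag{7}$$

*Proof.* We have $2\langle F(w_n)-F(y_n),b_n\rangle\le L(\|a_n\|^2+\|b_n\|^2)$, so the quotient in (3) is at least $\mu/L$. This gives the lower bound. The upper bound and the convergence follow from $\lambda_{n+1}\le\lambda_n+\xi_n$ and Lemma 2.2. Inequality (7) follows directly from (3). □

**Lemma 4.2.** *For every $n$ we have $r_n/\lambda_n\in F(y_n)+N_C(y_n)$, and*
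$$\langle\eta_n,b_n\rangle\le0,\qquad\|b_n\|^2=\langle a_n-\lambda_nF(y_n),b_n\rangle.\tag{8}$$

*Proof.* By Lemma 2.1, $\eta_n\in N_C(y_n)$ and $r_n=\lambda_nF(y_n)+t_n\eta_n$, where $t_n\ge0$ and $t_n\langle\eta_n,b_n\rangle=0$. The inequality in (8) says that $s_n\in T_n$. The equality follows from $b_n=a_n-r_n$. □

Put $q=p-\frac{\epsilon}{1-\epsilon}$. Let $\sigma=1$ if $q\ge0$ and $\sigma=-1$ otherwise. Direct computation gives
$$\Lambda_1=\frac\tau{1-\epsilon}+\frac{2\tau q}{1+\epsilon},\qquad\Lambda_2=\frac\tau{1-\epsilon}-\frac{2\tau q}{1-\epsilon},\qquad\Lambda=\frac\tau{1-\epsilon}+\frac{2\tau|q|}{1+\sigma\epsilon}.\tag{9}$$
We use the auxiliary sequence $x_n=u_n+\frac\epsilon{1-\epsilon}v_n$, familiar from the heavy-ball method [5]. By (6),
$$x_{n+1}=x_n-\frac\tau{1-\epsilon}r_n,\qquad w_n=x_n+qv_n.\tag{10}$$

**Lemma 4.3.** *For $x^*\in S_D$ define*
$$V_n(x^*)=\frac{1-\epsilon}\tau\|x_n-x^*\|^2+\frac{|q|}\tau\|v_n\|^2.$$
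*Then*
$$V_{n+1}(x^*)\le V_n(x^*)-\|a_n\|^2+\|b_n\|^2+(\Lambda-1)\|r_n\|^2.\tag{11}$$
*Moreover, for all $2\le j\le N$,*
$$[w_n-w_{n-1}]\le\Lambda[r_n]+2|q|\|v_j\|+\|w_j-w_{j-1}\|.\tag{12}$$

*Proof.* From (10),
$$\frac{1-\epsilon}\tau\big(\|x_{n+1}-x^*\|^2-\|x_n-x^*\|^2\big)=-2\langle r_n,w_n-x^*\rangle+2q\langle r_n,v_n\rangle+\frac\tau{1-\epsilon}\|r_n\|^2.$$
Substituting (6) and expanding verifies the identity
$$\frac{2\tau}{1+\sigma\epsilon}\|r_n\|^2+\frac{\|v_n\|^2-\|v_{n+1}\|^2}\tau-2\sigma\langle r_n,v_n\rangle=\frac{1-\sigma\epsilon}{\tau(1+\sigma\epsilon)}\|v_{n+1}+\sigma v_n\|^2.$$
Its right side is nonnegative. Multiplying by $|q|$ and using (9), we obtain
$$V_{n+1}(x^*)\le V_n(x^*)-2\langle r_n,w_n-x^*\rangle+\Lambda\|r_n\|^2.$$
Since $x^*\in S_D$, Lemma 4.2 gives $\langle r_n,y_n-x^*\rangle\ge0$. Therefore
$$2\langle r_n,w_n-x^*\rangle\ge2\langle r_n,a_n\rangle=\|r_n\|^2+\|a_n\|^2-\|b_n\|^2,$$
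and (11) follows.

For (12), rewrite (6) as $-2\tau r_n=(1+\epsilon)(v_{n+1}-v_n)+(1-\epsilon)(v_{n+1}+v_n)$. Squaring gives
$$4\tau^2\|r_n\|^2\ge(1+\epsilon)^2\|v_{n+1}-v_n\|^2+2(1-\epsilon^2)\big(\|v_{n+1}\|^2-\|v_n\|^2\big).$$
Summation yields $[v_{n+1}-v_n]\le\frac{2\tau}{1+\epsilon}[r_n]+2\|v_j\|$. By (10),
$$w_{n+1}-w_n=-\frac\tau{1-\epsilon}r_n+q(v_{n+1}-v_n).$$
Since $1+\sigma\epsilon\le1+\epsilon$, (9) gives $[w_{n+1}-w_n]\le\Lambda[r_n]+2|q|\|v_j\|$. A shift of the index proves (12). □

We now state the hypothesis on the conjugate parameters. With the convention $0/0=0$, let
$$\ell=\limsup_{n\to\infty}\frac{\lambda_n\|F(w_n)-F(w_{n-1})\|}{\|w_n-w_{n-1}\|}.$$
Note that $\ell\le\lambda L\le\bar\lambda L$.

**Assumption 4.1.** There is $\beta\in[0,1)$ such that $\limsup|\beta_n|\le\beta$ and $\mathcal P(\hat\beta)$ holds, where
$$\hat\beta=\beta+\frac{2\beta\ell\Lambda}{1-\beta}\quad\text{in Version I},\qquad\hat\beta=\beta\quad\text{in Version II}.$$

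In Version I define
$$c_0=1,\qquad c_n=1+\beta_nc_{n-1},\qquad E_n=-\lambda_n\Big(\frac{d_{n+1}}{c_n}+F(w_n)\Big).$$
Thus $\lambda_nd_{n+1}=-c_n(\lambda_nF(w_n)+E_n)$: the predictor step is lengthened by the factor $c_n$, and $E_n$ is the remaining error. In Version II put $E_n=0$. In both versions let
$$M_n=\|a_{n-1}\|+\|v_n\|+\|v_{n-1}\|+\|E_{n-1}\|,\qquad n\ge2.$$
Below, $K$ denotes positive constants that may change from line to line but do not depend on $j$, $N$ or $x^*$.

**Lemma 4.4.** *Under Assumption 4.1 there exist $k\in(0,1)$ with $\Lambda(1+k)<2$ and $n_0\ge2$ such that, for all $n_0\le j\le N$,*
$$[b_n]\le\max\{k[a_n],\,KM_j\},\qquad[E_n]\le K\big([r_n]+M_j\big).\tag{13}$$

*Proof.* Choose $k\in(\kappa(\hat\beta),1)$ with $\Lambda(1+k)<2$. By (5), $\frac\mu2(1+k^{-2})+\hat\beta/k<1$. Hence there are $\mu'>\mu$, $\beta'\in(\beta,1)$ and $\ell'>\ell$ such that
$$\rho:=\frac{\mu'}2\Big(1+\frac1{k^2}\Big)+\frac{\beta'+2h}k<1,$$
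where $h=\beta'\ell'\Lambda/(1-\beta')$ in Version I and $h=0$ in Version II. We claim that, for $j$ large enough,
$$[b_n]^2\le\frac{\mu'}2\big([a_n]^2+[b_n]^2\big)+\beta'[a_n][b_n]+h\big([a_n]+[b_n]\big)[b_n]+KM_j[b_n].\tag{14}$$
We use repeatedly that $\lambda_n/\lambda_{n+1}\to1$.

*Version II.* For $n\ge2$ we have $m_n=-a_{n-1}/\lambda_{n-1}$, so
$$a_n-\lambda_nF(y_n)=\eta_n+\lambda_n\big(F(w_n)-F(y_n)\big)+\beta_n\frac{\lambda_n}{\lambda_{n-1}}a_{n-1}.$$
Take the inner product with $b_n$ and use (7) and (8). For large $n$,
$$\|b_n\|^2\le\frac{\mu'}2\big(\|a_n\|^2+\|b_n\|^2\big)+\beta'\|a_{n-1}\|\|b_n\|.$$
Summation, the Cauchy–Schwarz inequality and $[a_{n-1}]\le[a_n]+M_j$ give (14).

*Version I.* Put $\gamma_n=1-1/c_n\ge0$. The recursion for $c_n$ gives $\limsup c_n\le1/(1-\beta)$, so $\limsup\gamma_n\le\beta$. From $\eta_n=a_n-c_n(\lambda_nF(w_n)+E_n)$ we get
$$a_n-\lambda_nF(y_n)=\frac{\eta_n}{c_n}+\lambda_n\big(F(w_n)-F(y_n)\big)+\gamma_na_n+E_n.$$
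By (7) and (8), for large $n$,
$$\|b_n\|^2\le\frac{\mu'}2\big(\|a_n\|^2+\|b_n\|^2\big)+\beta'\|a_n\|\|b_n\|+\|E_n\|\|b_n\|.\tag{15}$$
Next, $d_{n+1}=-F(w_n)+\beta_nd_n$ and $\beta_nc_{n-1}=c_n-1$ imply, for $n\ge2$,
$$E_n=\gamma_n\Big(\frac{\lambda_n}{\lambda_{n-1}}E_{n-1}+\lambda_n\big(F(w_{n-1})-F(w_n)\big)\Big).$$
Thus $\|E_n\|\le\beta'\|E_{n-1}\|+\beta'\ell'\|w_n-w_{n-1}\|$ for large $n$. Lemma 2.3, (12) and $\|w_j-w_{j-1}\|\le(1+p)M_j$ give
$$[E_n]\le h[r_n]+KM_j.$$
This is the second estimate in (13). Summing (15) and using $[r_n]\le[a_n]+[b_n]$, we obtain (14).

Finally, suppose that $[b_n]>k[a_n]$. Then $[a_n]\le[b_n]/k$ and $[a_n]+[b_n]\le2[b_n]/k$. So (14) gives $[b_n]^2\le\rho[b_n]^2+KM_j[b_n]$. Since $\rho<1$, it follows that $[b_n]\le KM_j$. □

**Lemma 4.5.** *Under Assumption 4.1, for all $j\ge n_0$ and $x^*\in S_D$,*
$$\sum_{n=j}^\infty\big(\|a_n\|^2+\|b_n\|^2+M_n^2\big)\le K\big(V_j(x^*)+M_j^2\big).\tag{16}$$
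*Moreover, $\lim\|u_n-x^*\|$ exists.*

*Proof.* Let $\bar\Lambda=\max\{1,\Lambda\}$, so that $\bar\Lambda(1+k)<2$. Summing (11) from $j$ to $N$ gives
$$0\le V_j(x^*)-[a_n]^2+[b_n]^2+(\bar\Lambda-1)\big([a_n]+[b_n]\big)^2.$$
If $[b_n]\le k[a_n]$, this implies
$$(1+k)\big(2-\bar\Lambda(1+k)\big)[a_n]^2\le V_j(x^*).$$
Otherwise (13) gives $[a_n]+[b_n]\le KM_j$. In either case
$$[a_n]^2+[b_n]^2\le K\big(V_j(x^*)+M_j^2\big).$$
A bound of the same form holds for $[r_n]^2$. It then holds for $[E_n]^2$ by (13), and for $[v_{n+1}]^2$ by (6) and Lemma 2.3. Letting $N\to\infty$ proves (16).

By (11), (16) and Lemma 2.2, $V_n(x^*)$ converges. Since $v_n\to0$, the sequence $\|x_n-x^*\|$ converges, and so does $\|u_n-x^*\|$. □

The proof of the next lemma is the usual perturbation argument, as in [9, 14].

**Lemma 4.6.** *Under Assumptions 3.1 and 4.1, every weak cluster point $z$ of $\{u_n\}$ lies in $C$, and $z\in S_D$ or $F(z)=0$.*

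*Proof.* By Lemma 4.5, $\{u_n\}$ is bounded, $u_n-y_n\to0$ and $r_n\to0$. Thus $y_n\rightharpoonup z$ along a subsequence, and $z\in C$. Suppose that $F(z)\ne0$. By (A3) we may assume that $\|F(y_n)\|\ge\|F(z)\|/2$ along this subsequence.

Fix $y\in C$ and put
$$\delta_n=\frac{\|r_n\|\|y-y_n\|}{\lambda_n}+\frac1n,\qquad\tilde y_n=y+\delta_n\frac{F(y_n)}{\|F(y_n)\|^2}.$$
Along the subsequence, $\tilde y_n\to y$. Lemma 4.2 gives $\langle F(y_n),y-y_n\rangle\ge\langle r_n,y-y_n\rangle/\lambda_n$, so $\langle F(y_n),\tilde y_n-y_n\rangle\ge1/n>0$. By (A2), $\langle F(\tilde y_n),\tilde y_n-y_n\rangle\ge0$. Passing to the limit gives $\langle F(y),y-z\rangle\ge0$. Hence $z\in S_D$. □

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold. Then the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point $u^*\in S$. If $F$ has no zero in $C\setminus S_D$, then $u^*\in S_D$. Moreover,*
$$\sum_{n=1}^\infty\operatorname{res}(y_n)^2<\infty,\qquad\min_{1\le i\le n}\operatorname{res}(y_i)=o(n^{-1/2}).$$

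*Proof.* By Lemmas 4.5 and 4.6 and (A5), Lemma 2.4 applies with $D=S_D$. The weak limit lies in $S_D$ or is a zero of $F$ in $C$, and in both cases it lies in $S$.

Lemma 4.2 gives $\operatorname{res}(y_n)\le\|r_n\|/\lambda_n$, which is square summable by (16) and Lemma 4.1. The last estimate follows from
$$\frac n2\min_{i\le n}\operatorname{res}(y_i)^2\le\sum_{i>n/2}\operatorname{res}(y_i)^2\to0.\qquad\square$$

**Corollary 4.1.** *Let Assumption 3.1 hold, let $\beta_n$ be given by (4), and put $\Gamma=\limsup\Gamma_n$. The conclusions of Theorem 4.1 hold in each of the following cases.*

(i) *Version I, $\Gamma=0$ and $\Lambda\big(1+\sqrt{\mu/(2-\mu)}\big)<2$.*

(ii) *Version I, $\Lambda\le1$ and $\Gamma<\dfrac{(1-\mu)\psi}{1+2\bar\lambda L/\mu}$.*

(iii) *Version II (or Version I with $C=H$), $\Lambda\le1$ and $\Gamma<(1-\mu)\psi$.*

*Proof.* Take $\beta=\Gamma/\psi$. In (i), $\hat\beta=0$ and $\kappa(0)=\sqrt{\mu/(2-\mu)}$. In (ii), $1-\beta>\mu$, so $\hat\beta\le\beta(1+2\bar\lambda L/\mu)<1-\mu$. In (iii), $\hat\beta=\beta<1-\mu$. □

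By Remark 3.1, each of (i) and (ii) contains [14, Theorem 4.1] as stated there. In (iii), if $\psi>1/(1-\mu)$, then $\{\Gamma_n\}$ may be any sequence in $[0,1]$.

**Remark 4.1.** Version I can also be freed from $L$. For $n\ge2$, include in the minimum defining $\lambda_{n+1}$ the extra term
$$\ell_0\|w_n-w_{n-1}\|/\|F(w_n)-F(w_{n-1})\|$$
whenever its denominator is nonzero. Lemma 4.1 remains true with the lower bound $\min\{\lambda_1,\mu/L,\ell_0/L\}$, and now $\ell\le\ell_0$. If $\mathcal P(\beta)$ holds, then so does $\mathcal P(\hat\beta)$ for a small $\ell_0>0$ that depends only on $\mu,\beta,\Lambda$.

The next result needs neither (A2), nor (A5), nor the semicontinuity in (A3).

**Theorem 4.2.** *Let (A1), (A4) and Assumption 4.1 hold, and let $F$ be $L$-Lipschitz. Suppose that there are $\varrho_1,\varrho_2>0$ such that*
$$\operatorname{dist}(y,S_D)\le\varrho_1\operatorname{res}(y)\quad\text{whenever }y\in C\text{ and }\operatorname{res}(y)\le\varrho_2.\tag{17}$$
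*Then $\{u_n\}$ converges in norm, at an R-linear rate, to a point of $S_D$. Condition (17) holds if $F$ is strongly pseudo-monotone.*

*Proof.* Put $e_n=\|a_n\|^2+\|b_n\|^2+M_n^2$ and $\Sigma_j=\sum_{n\ge j}e_n$. By Lemmas 4.2 and 4.5, (17) applies to $y_j$ for all large $j$. Take $x^*=P_{S_D}(y_j)$. By (10) and Lemma 4.2,
$$\|x_j-x^*\|\le|q|\|v_j\|+\|a_j\|+\varrho_1\|r_j\|/\lambda_j,$$
so $V_j(x^*)\le Ke_j$. Now (16) gives $\Sigma_j\le Ke_j=K(\Sigma_j-\Sigma_{j+1})$, and we may take $K>1$. Hence $\Sigma_{j+1}\le(1-1/K)\Sigma_j$ for large $j$.

Since $\|v_j\|^2\le\Sigma_j$, the sequence $\{u_n\}$ converges R-linearly. Its limit lies in $S_D$ because $u_n-y_n\to0$ and $\operatorname{dist}(y_n,S_D)\to0$.

If $F$ is strongly pseudo-monotone, let $x^*\in S_D\subset S$, $y\in C$ and $f\in F(y)+N_C(y)$. Then
$$\varrho\|y-x^*\|^2\le\langle F(y),y-x^*\rangle\le\langle f,y-x^*\rangle,$$
which gives (17). □

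## 5. Examples

The examples below show that the bounds of Section 4 are sharp. They are exact orbits of the algorithm. In each of them the quotient in (3) equals $\lambda_1$ at every step, so $\lambda_n\equiv\lambda_1$ for every choice of $\{\xi_n\}$.

We construct them for $\lambda_1=1$. For general $\lambda_1$ and any $\alpha_0>0$, replace $F(x)$ by
$$\alpha_0F\big(x/(\alpha_0\lambda_1)\big).\tag{18}$$
For the same $\beta_n$, this multiplies the points by $\alpha_0\lambda_1$ and the directions by $\alpha_0$. It leaves $\lambda_1L$ unchanged.

**Example 5.1 (Version I under constraints).** *Let $\Lambda_1<2$ and $\underline\beta\in(0,1]$. There are a line $C\subset\mathbb R^3$, a strongly monotone $L$-Lipschitz operator $F$ without zeros in $C$, and points $u_0\ne u_1$, with the following properties.*

(i) *$S_D\neq\emptyset$ and $\lambda_1L\le c/\underline\beta$, where $c$ depends only on $\Lambda_1$.*

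(ii) *For every choice of $\beta_n\in[\underline\beta,1]$, Version I started with $d_1=-F(u_0)$ satisfies $u_{n+2}=u_n$ for all $n$.*

*A cycle of this kind also exists for rule (4) whenever $\inf\Gamma_n>0$.*

*Proof.* Put $g=2/\Lambda_1>1$ and $\chi=g-1$, and let
$$D=\frac\mu2(3+g^2+\chi^2)-g^2-g\chi,\qquad B=\frac{2g^2}{\underline\beta},\qquad A=\frac{B-D}\chi.$$
We have $1-2g^2\le D\le1$, and hence $g+1\le A\le2B/\chi$. Let $C=\mathbb R\times\{0\}\times\{0\}$ and
$$F(x)=\Big(gx_1-gx_2,\ \ gx_1+(A-g)x_2,\ \ Bx_3+\tfrac12\max\{0,1-|x_1|\}\Big).$$
The linear part has symmetric part $\operatorname{diag}(g,A-g,B)\succeq I$, and the remaining term is $\frac12$-Lipschitz. So $F$ is strongly monotone. It has no zero in $C$, $S=S_D=\{0\}$, and $L\le c/\underline\beta$.

The operator $F$ commutes with $R=\operatorname{diag}(-1,-1,1)$. Take
$$u_0=\Big(\frac1{1+2p},\frac1{1+2p},1\Big),\qquad u_1=Ru_0.$$
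We show by induction that $u_n=R^nu_0$, $\lambda_n=1$ and
$$d_n=-R^{n-1}(0,A_{n-1},B_{n-1})\quad\text{with }0\le A_{n-1}\le A,\ \ B_{n-1}\ge B.$$
This holds for $n=1$. If it holds up to $n$, then $w_n=R^n(1,1,1)$ and $F(w_n)=R^n(0,A,B)$. Hence $d_{n+1}$ has the stated form, with
$$A_n=A-\beta_nA_{n-1}\in[0,A],\qquad B_n=B+\beta_nB_{n-1}\ge B.$$
It follows that $y_n=R^n(1,0,0)$, $F(y_n)=R^n(g,g,0)$ and $\eta_n=R^n(0,1-A_n,1-B_n)$.

The vector $b=w_n-F(y_n)-y_n=R^n(-g,-\chi,1)$ satisfies
$$\langle\eta_n,b\rangle=1-\chi-D-\beta_n(B_{n-1}+\chi A_{n-1})\le2g^2-\underline\beta B=0.$$
So $w_n-F(y_n)\in T_n$, which gives $b_n=b$ and $r_n=R^n(g,g,0)$. Since $\tau g=2(1+\epsilon)/(1+2p)$, (6) gives $u_{n+1}=R^{n+1}u_0$. Finally,
$$\langle F(w_n)-F(y_n),b_n\rangle=D+g^2+g\chi=\frac\mu2\big(\|a_n\|^2+\|b_n\|^2\big),$$
so $\lambda_{n+1}=1$. This completes the induction.

For rule (4), take $\underline\beta=\inf\Gamma_n/\max\{\psi,2+2/\chi\}$ and apply (18) with $\alpha_0=1/B$. We add to the induction hypothesis that the scaled direction satisfies $1\le\|d_n\|\le2+2/\chi$, which is true for $n=1$. It implies $\beta_n\in[\underline\beta,1]$, so the step above applies. Then $\|d_{n+1}\|\ge B_n/B\ge1$ and $\|d_{n+1}\|\le(A+B)/B+\Gamma_n\le2+2/\chi$, as required. □

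Under $\mathcal P(0)$, Theorem 4.1 allows $\beta\le c'/(1+\lambda L)$ for some $c'>0$ depending only on $\mu$ and $\Lambda$. Example 5.1 with $\beta_n\equiv\underline\beta$ shows that this order cannot be improved.

**Example 5.2 (the condition $\mathcal P(\beta)$).** *Let $\beta\ge0$, and suppose that $\mu+\beta\ge1$ or $\Lambda(1+\kappa(\beta))>2$. Then there are a pseudo-monotone Lipschitz operator on $C=H=\mathbb R$ or $\mathbb R^2$ with $S=S_D=\{0\}$, a constant sequence $\{\beta_n\}$ with $|\beta_n|\le\beta$, and starting data $u_0,u_1,d_1$, for which $\|u_n\|$ is a positive constant in Version II. The $\beta_n$ can be taken nonnegative if $\mu+\beta\ge1$ or $\Lambda_1(1+\kappa(\beta))>2$.*

*Proof.* Here $T_n=H$, $m_n=d_n=-a_{n-1}$ for $n\ge2$, and $r_n=F(y_n)$. Write $\kappa=\kappa(\beta)$. By (5),
$$2\kappa(\kappa-\beta)=\mu(1+\kappa^2).\tag{19}$$

*Case 1: $\mu+\beta\ge1$.* Take $F(x)=\mu x$, $\beta_n=1-\mu$, $u_0=u_1=1$ and $d_1=-1$. Then $d_{n+1}=-1$, $y_n=0$, $s_n=1$, and the quotient in (3) equals $1$. So $u_n\equiv1$.

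*Case 2: $\Lambda_1(1+\kappa)>2$.* Put $a=1/(1+\kappa)$, $w=\Lambda_1/2$ and $y=w-a>0$. Let $F(x)=\phi(|x|)x$, where
$$\phi(y)=1/y,\qquad\phi(w)=(1+\beta)a/w,$$
and $\phi$ is affine on $[y,w]$ and constant on either side of this interval. Take $\beta_n=\beta$. The sequences
$$u_n=\frac{(-1)^nw}{1+2p},\quad w_n=(-1)^nw,\quad d_{n+1}=-(-1)^na,\quad y_n=(-1)^ny,\quad r_n=(-1)^n$$
satisfy the recursion for $d_n$ and (6). Also $b_n=-(-1)^n\kappa a$ and $F(w_n)-F(y_n)=(-1)^n(\beta-\kappa)a$. By (19), the quotient in (3) equals $1$.

*Case 3: $\Lambda_2(1+\kappa)>2$.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{i\omega}$ with $\omega>0$ small. Put
$$u=\frac{-\tau\zeta}{(\zeta-1)(\zeta-\epsilon)},\qquad w=\big(1+p(1-\bar\zeta)\big)u=-\frac{\tau}{(1-\epsilon)(\zeta-1)}-\frac{\tau q}{\zeta-\epsilon}.$$
Then $u_n=\zeta^nu$ satisfies (6) with $r_n=\zeta^n$, and $w_n=\zeta^nw$. We have $\frac1{\zeta-1}=-\frac12-\frac i2\cot\frac\omega2$. So, by (9),
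$$\operatorname{Re}w\to\Lambda_2/2,\qquad\operatorname{Im}w\to+\infty\qquad(\omega\downarrow0).$$

For $\alpha>0$ let $a=\alpha/(1+\beta\bar\zeta)$ and
$$\Psi(\alpha,\omega)=2(\alpha-1)(\operatorname{Re}a-1)-\mu\big(|a|^2+|a-1|^2\big).$$
For $\omega=0$ and $\alpha=(1+\beta)/(1+t)$, this equals $\big(2t(t-\beta)-\mu(1+t^2)\big)/(1+t)^2$, which changes sign at $t=\kappa$. By the intermediate value theorem, for small $\omega$ we can choose $\alpha$ with $\Psi(\alpha,\omega)=0$, in such a way that $a\to1/(1+\kappa)$ as $\omega\downarrow0$.

Put $y=w-a$. Since $\operatorname{Im}a\ge0$ and $\Lambda_2/2>1/(1+\kappa)$, for small $\omega$ we have
$$0<\operatorname{Re}y<\operatorname{Re}w,\qquad0<\operatorname{Im}y\le\operatorname{Im}w,\qquad\frac{\operatorname{Re}y}{\operatorname{Im}y}<\frac{\operatorname{Re}w}{\operatorname{Im}w}.$$
The last inequality holds because the ratio of its two sides tends to $1-2/(\Lambda_2(1+\kappa))<1$. Fix such an $\omega$, and note that $|y|<|w|$. Let $\Theta$ and $\phi$ be affine on $[|y|,|w|]$ and constant on either side, with
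$$\Theta(|y|)=\frac{\operatorname{Re}y}{\operatorname{Im}y},\quad\Theta(|w|)=\frac{\operatorname{Re}w}{\operatorname{Im}w},\quad\phi(|y|)=\frac{\operatorname{Im}y}{|y|^2},\quad\phi(|w|)=\frac{\alpha\operatorname{Im}w}{|w|^2}.$$
Define
$$F(x)=\phi(|x|)\big(\Theta(|x|)-i\big)x.$$
Since $\Theta$ is positive and nondecreasing, $x\mapsto\Theta(|x|)x$ is the gradient of a convex function. The map $x\mapsto-ix$ is skew. Hence $F$ is a positive function times a monotone operator. It is Lipschitz and vanishes only at $0$.

By construction $F(\zeta^ny)=\zeta^n$ and $F(\zeta^nw)=\alpha\zeta^n$. With $\beta_n=-\beta$, the directions $d_{n+1}=-\zeta^na$ satisfy their recursion, because $\alpha=(1+\beta\bar\zeta)a$. Thus $y_n=\zeta^ny$ and $r_n=\zeta^n$, as required. The equation $\Psi(\alpha,\omega)=0$ says that the quotient in (3) equals $1$. □

**Remark 5.1.** The zero of $F$ is not the cause of these failures. In all three cases $F(x)=\phi(|x|)G(x)$ with $G$ monotone and $\phi>0$. On $H\times\mathbb R$ take the feasible set $H\times\{0\}$ and the operator $(x,t)\mapsto\phi(|x|)(G(x),1)$. This operator is pseudo-monotone and Lipschitz, and it has no zero. Now $T_n=H\times[0,\infty)$, and Version II produces the orbit $(u_n,0)$. Taking $\beta=0$, we see that the inertial condition in Corollary 4.1(i) is sharp up to equality for the algorithm of [14], under the hypotheses of that paper on $F$.

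**Corollary 5.1.** *Let $\beta_n$ be given by (4). Call the algorithm convergent if $\{u_n\}$ converges weakly to a solution for every problem satisfying Assumption 3.1 and all starting data $u_0,u_1,d_1$.*

(i) *If $\mathcal P(0)$ holds and $\{\Gamma_n\}$ is nonincreasing, then Version I is convergent if and only if $\Gamma_n\to0$.*

(ii) *If $\Lambda\le1$ and $\Gamma_n\equiv\Gamma$, then Version II is convergent if and only if $\Gamma<(1-\mu)\psi$.*

*Proof.* Sufficiency is Corollary 4.1. Necessity in (i) is Example 5.1, since $\mathcal P(0)$ implies $\Lambda_1<2$. For (ii), let $\Gamma\ge(1-\mu)\psi$ and scale Case 1 of Example 5.2 by (18) with $\alpha_0=\Gamma/(1-\mu)$. Then $\|m_n\|=\alpha_0\ge\psi$, so (4) gives $\beta_n=1-\mu$. □

## 6. Conclusion

Under Assumption 3.1, the conjugate parameters of the double inertial subgradient extragradient method need not be summable, and for a given problem they need not vanish. With the direction of [14], their admissible size under constraints is of order $1/(1+\lambda L)$. Storing the step actually taken removes this dependence and leads to the condition $\mathcal P(\beta)$, which within (2) is exactly $\mu+\beta<1$. These results concern convergence; we do not claim that the conjugate term makes the method faster.

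Three cases remain open:

* the boundary $\Lambda(1+\kappa(\beta))=2$;
* the exact region for nonnegative $\beta_n$ when $\beta>0$ and $\Lambda_2>\max\{1,\Lambda_1\}$, since Case 3 of Example 5.2 uses negative parameters;
* convergence of Version I on all problems for sequences with $\liminf\Gamma_n=0<\limsup\Gamma_n$.
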